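\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Xcal}{\mathcal X}
\numberwithin{equation}{section}

\begin{document}
\title[Multi-channel CSMA with random transmission times]
{Multi-channel CSMA with random transmission times:
large-deviation lower bound and the limits of strict convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time CSMA protocol with $\kappa$ channels and Poisson attempts of rate $\lambda$. For unit transmission times, K\"onig and Shafigh obtained a large-deviation upper bound for the numbers of attempts and successes, and left open the lower bound and the strict convexity of the rate function. We allow i.i.d.\ transmission times. We prove that (1) the full large-deviation principle holds for every law on $(0,\infty)$, and (2) if some exponential moment is finite, then the rate function of the throughput is strictly convex on its domain apart from at most one affine piece, which starts at zero. Finally, (3) for bounded densities with a tail of order $\e^{-\gamma x}x^{-1-\alpha}$, where $\gamma,\alpha>0$, and for $\kappa\geq2$, this piece is present for all $\lambda>\kappa\gamma$ if and only if $\alpha\geq\frac12$. With one channel the condition is $\alpha>1$.
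\end{abstract}
\maketitle

\section{Introduction and main results}

Under the multi-channel \emph{Carrier Sense Multiple Access (CSMA)} protocol, a message is transmitted if it finds an idle channel and is dropped otherwise. K\"onig and Shafigh \cite{KS22} analysed this system for transmissions of length one. They described it by a uniformly ergodic Markov chain and derived exponential upper bounds for rare events, in particular for a throughput that stays too low over a long time. In this paper we determine how far this picture extends when the transmission times are random.

\subsection{Random transmission times; our goals}

Two questions remain open in \cite[Remark 1.11]{KS22}. One is whether a matching lower bound holds. The other is whether the rate function is strictly convex, which would give the lower bound through the G\"artner--Ellis theorem. For general transmission times these questions turn out to have different answers.

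The new feature is that one message can block a channel for a macroscopic time. If the tail of the transmission time decays like $\e^{-\gamma x}$, then blocking $j$ out of $\kappa$ channels costs $j\gamma$ per time unit and leaves a system with $\kappa-j$ channels. There are thus $\kappa+1$ competing ways of producing a low throughput, and one might expect up to $\kappa$ phase transitions. We show that there is at most one, and that its order can change as soon as there is a second channel. Our contributions are
\begin{itemize}
\item the large-deviation lower bound and the matching upper bound, for every law of the transmission time,
\item a proof that, given an exponential moment, strict convexity of the throughput rate function can fail on one interval only, for any number of channels,
\item examples in which it fails for several channels but not for one, with the exact threshold for the tail exponent.
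\end{itemize}

\subsection{Description of the model}

Sending attempts form a Poisson point process with rate $\lambda\in(0,\infty)$. There are $\kappa\in\N$ channels, all idle at time zero. An attempt that finds an idle channel is \emph{admitted} and occupies that channel for its transmission time. These times are independent of each other and of the attempts, and have a law $G$ on $(0,\infty)$. The model of \cite{KS22} is the case $G=\delta_1$.

We write $A(t)$ for the number of attempts and $S(t)$ for the number of admitted messages in $[0,t]$. Every admitted message is delivered, and $S(t)$ exceeds the number of completed deliveries by at most $\kappa$. Put
\[
M(\eta)=\int\e^{\eta x}\,G(\d x),\qquad \gamma=\sup\{\eta\colon M(\eta)<\infty\}\in[0,\infty].
\]
When needed, a subscript indicates the number of channels and a superscript the rate of attempts.

\subsection{Our results}

\subsubsection{The lower bound}

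We use the terminology of \cite{DZ10} for large-deviation principles (LDPs). The speed is always $t$.

\begin{theorem}[Full LDP]\label{thm-LDP}
Let $G$ be any probability measure on $(0,\infty)$. Then
\[
\Lambda(\beta)=\lim_{t\to\infty}\frac1t\log\E\big[\e^{\beta S(t)}\big]
\]
exists and is finite for all $\beta\in\R$. The pair $\frac1t(A(t),S(t))$ satisfies the LDP, with both the upper and the lower bound, with the good convex rate function
\[
I(a,s)=\sup_{\zeta,\beta\in\R}\big[\zeta a+\beta s-\lambda(\e^\zeta-1)-\Lambda^{(\lambda\e^\zeta)}(\beta)\big].
\]
The throughput $\frac1tS(t)$ satisfies the LDP with rate function $I^S(s)=\sup_\beta[\beta s-\Lambda(\beta)]$.
\end{theorem}

The proof is in Section~\ref{sec-LDP}. Remark~\ref{rem-KS} compares $I$ with the rate function of \cite{KS22} in the case $G=\delta_1$.

\subsubsection{At most one phase transition}

\begin{theorem}[Shape of the rate function]\label{thm-shape}
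Assume that $\gamma>0$ and put $\theta_*=\min\{\lambda,\kappa\gamma\}$.
\begin{enumerate}
\item[(i)] There is $\beta_c\in[-\infty,0)$ such that $\Lambda(\beta)=-\theta_*$ for $\beta\leq\beta_c$, and $\Lambda$ is real-analytic with $\Lambda''>0$ on $(\beta_c,\infty)$.
\item[(ii)] We have $\beta_c>-\infty$ if and only if $\kappa\gamma<\lambda$ and $M(\gamma)<\infty$. In that case
\[
\frac{\lambda-\kappa\gamma}{\lambda M(\gamma)}\leq\e^{\beta_c}\leq\frac{\lambda-\gamma}{\lambda M(\gamma)}.
\]
\item[(iii)] Put $s_c=\lim_{\beta\downarrow\beta_c}\Lambda'(\beta)$ and $s_{\max}=\lim_{\beta\to\infty}\Lambda'(\beta)$. Then $I^S(0)=\theta_*$, and $I^S$ is affine on $[0,s_c]$, real-analytic and strictly convex on $(s_c,s_{\max})$, and infinite outside $[0,s_{\max}]$. If $\beta_c=-\infty$, then $s_c=0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec-Markov}. In particular, $I^S$ is strictly convex on its domain whenever all exponential moments of $G$ are finite.

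\subsubsection{Examples with an affine piece}

It remains to decide whether $s_c>0$ when $\beta_c$ is finite, that is, whether the transition is of first order. We assume, for some $\gamma,\alpha\in(0,\infty)$, that
\begin{equation}\label{tail}
G(\d x)=\e^{-\gamma x}g(x)\,\d x,\qquad g\text{ is bounded},\qquad g(x)\asymp x^{-1-\alpha}\text{ as }x\to\infty,
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. Then $M(\gamma)<\infty$. For $\lambda\leq\kappa\gamma$ we have $s_c=0$ by Theorem~\ref{thm-shape}.

\begin{theorem}[The threshold $\frac12$]\label{thm-half}
Assume \eqref{tail} and $\lambda>\kappa\gamma$.
\begin{enumerate}
\item[(i)] If $\kappa=1$, then $s_c>0$ if and only if $\alpha>1$.
\item[(ii)] If $\kappa\geq2$ and $\alpha\geq\frac12$, then $s_c>0$.
\item[(iii)] If $\kappa\geq2$ and $\alpha<\frac12$, then there are $\kappa\gamma<\lambda_1\leq\lambda_2<\infty$, depending on $G$ and $\kappa$, such that $s_c>0$ for $\lambda<\lambda_1$ and $s_c=0$ for $\lambda>\lambda_2$.
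\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec-order}. Part (i) is classical renewal theory and is stated for comparison. We do not know whether one can take $\lambda_1=\lambda_2$.

\begin{remark}[Inverse Gaussian transmission times]
The inverse Gaussian laws have densities proportional to $x^{-3/2}\e^{-\gamma x-b/x}$ with $b>0$. They satisfy \eqref{tail} with the borderline value $\alpha=\frac12$. Hence $I^S$ is strictly convex for one channel and every $\lambda$, but has an affine piece for all $\kappa\geq2$ and $\lambda>\kappa\gamma$. In the latter case $\Lambda$ has a corner, so the G\"artner--Ellis theorem does not give the lower bound on $(0,s_c)$.\hfill$\Diamond$
\end{remark}

\begin{remark}[Blackouts]
Assume \eqref{tail} and $0<s<s_c$. Suppose that the first $\kappa$ messages block all channels until time $(1-s/s_c)t$, and that the system then empties and runs with throughput about $s_c$. By \eqref{blackout} and Theorem~\ref{thm-LDP}, this has the exponential cost $(1-s/s_c)\kappa\gamma+(s/s_c)I^S(s_c)=I^S(s)$. So the affine piece is attained by a total blackout. We make no claim about the conditional law given the rare event.\hfill$\Diamond$
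\end{remark}

\begin{remark}[Comparison with ALOHA]
In the ALOHA protocol of \cite{KS22}, each attempt picks a channel at random. The number of admitted messages is then a sum of $\kappa$ independent single-channel counts with rate $\lambda/\kappa$, and the criterion in Theorem~\ref{thm-half}(i) applies to it for every $\kappa$. The threshold $\frac12$ is therefore an effect of carrier sensing.\hfill$\Diamond$
\end{remark}

\subsection{Related literature}

The closest work is \cite{KS22}; slotted multi-channel protocols are treated in \cite{KK23}. Our model is Erlang's loss system, whose mean throughput depends on $G$ only through its mean \cite{S57}.

For $\kappa=1$ the admissions form a delayed renewal process. Its large deviations, including affine pieces of the rate function, are well understood \cite{GW94,LMZ11,Z23}, and the transition is that of the homogeneous pinning model \cite{G07}. For $\kappa\geq2$ the system still regenerates when it is empty. However, the law of a cycle is not explicit, and the last, incomplete cycle may contain order $t$ successes. The regeneration method of \cite{NN87} gives analyticity once the transform of a cycle is known to be finite near the relevant point. Verifying this is the main work behind Theorem~\ref{thm-shape}. To our knowledge, the three theorems are new for general $G$ and $\kappa\geq2$. They contrast with results on multi-server queues with heavy tails, where the number of servers blocked in a rare event varies with the parameters \cite{FK12,BBRZ19}.

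We borrow several ideas. The recursion \eqref{rec} is a variant of the one of Kiefer and Wolfowitz \cite{KW55}, and Section~\ref{sec-proofLDP} uses the standard subadditive method \cite[Section 6.1]{DZ10}. Lemma~\ref{lem-logconvex} is an analogue for exponential moments of the convexity of the loss probability in the number of servers, for which see \cite{WW02}; ordering the servers is a classical device in that context. The number $\frac12$ is the recurrence threshold for the intersection of two independent renewal processes. It is familiar from second-moment calculations for disordered pinning models \cite{DHV92,A08}, which suggested Theorem~\ref{thm-half}. Here the channels play the role of the replicas, and the common stream of attempts that of the disorder.

\section{Large deviations}\label{sec-LDP}

In this section $G$ is arbitrary. We show that requiring the system to be empty at time $t$ has no exponential cost, and deduce Theorem~\ref{thm-LDP}.

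\subsection{The admission times}

Let $\eps_1,\eps_2,\dots$ be exponential with parameter $\lambda$ and let $\ell_1,\ell_2,\dots$ have law $G$, all independent. Put $\xi_n=\eps_n+\ell_n$. Starting from an increasingly ordered vector $V_0=v\in[0,\infty)^\kappa$, define
\begin{equation}\label{rec}
T_n=V_{n-1,1}+\eps_n,\qquad
V_n=\operatorname{sort}\big(T_n+\ell_n,\,V_{n-1,2}\vee T_n,\dots,V_{n-1,\kappa}\vee T_n\big),
\end{equation}
where sort arranges the entries increasingly. The vector $V_n$ lists the times, not earlier than $T_n$, from which the channels are available after the $n$-th admission. Since the attempts are memoryless, $(T_n)$ has the law of the admission times in a system with initial residual transmission times $v$. Unless stated otherwise, $v=0$.

The recursion is monotone in $v$ and in the $\ell_i$, and it commutes with adding a constant to all coordinates. Indicating the starting vector by a superscript, we therefore have, coordinatewise,
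\begin{equation}\label{mono}
V_n^0\leq V_n^v\leq V_n^0+v_\kappa.
\end{equation}
In particular, no initial state leads to more admissions than the empty one. Also,
\begin{equation}\label{maxstep}
V_{n,\kappa}\leq V_{n-1,\kappa}+\xi_n.
\end{equation}

\subsection{Emptying the system}

Let $\Ecal_t$ be the event that all channels are idle at time $t$, and put
\[
Z(t)=\E[\e^{\beta S(t)}],\qquad Z^\circ(t)=\E[\e^{\beta S(t)};\Ecal_t].
\]
The function $Z^\circ$ is supermultiplicative, and $\e^{-\lambda t}\leq Z^\circ(t)\leq\E[\e^{|\beta|A(t)}]$. Hence $\Lambda^\circ(\beta)=\lim_{t\to\infty}\frac1t\log Z^\circ(t)$ exists and is finite, convex and nondecreasing in $\beta$.

\begin{lemma}[Emptying is free]\label{lem-empty}
For every $\beta\in\R$, the limit $\Lambda(\beta)$ exists and equals $\Lambda^\circ(\beta)$.
\end{lemma}

\begin{proof}
Since $Z\geq Z^\circ$, only an upper bound on $Z$ is needed. Let $p_L=G((0,L])>0$, and let $\P_L$ refer to the system with $G$ conditioned on $(0,L]$. Put
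\[
Z^L(t)=\E\big[\e^{\beta S(t)};\ell_1,\dots,\ell_{S(t)}\leq L\big]=\E_L\big[(p_L\e^\beta)^{S(t)}\big].
\]
Forbidding attempts during $(t,t+L]$ gives $Z^\circ(t+L)\geq\e^{-\lambda L}Z^L(t)$. Thus the exponential growth rate of $Z^L$ is at most $\Lambda^\circ(\beta)$.

Let $\beta\leq0$. The empty state leads to the most admissions, so the Markov property shows that $Z^L$ is supermultiplicative. Hence $Z^L(t)\leq\e^{t\Lambda^\circ(\beta)}$ for all $t$. Letting $L\to\infty$ gives the same bound for $Z(t)$. In particular, $\Lambda^\circ(0)=0$.

Let $\beta>0$, and put $Y_n=V_{n,\kappa}=\max_{i\leq n}(T_i+\ell_i)$. By \eqref{mono}, $Y_{kn}$ is at most a sum of $k$ independent copies of $Y_n$. Take $L\geq t$ with $p_L\e^\beta\geq1$. Since $Y_n\leq t$ forces $\ell_1,\dots,\ell_n\leq L$,
\[
Z^L(kt)\geq(p_L\e^\beta)^{kn}\,\P_L(Y_n\leq t)^k=\big(\e^{\beta n}\,\P(Y_n\leq t)\big)^k.
\]
Letting $k\to\infty$, we obtain
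\begin{equation}\label{makespan}
\e^{\beta n}\,\P(Y_n\leq t)\leq\e^{t\Lambda^\circ(\beta)},\qquad n\in\N,\ t>0.
\end{equation}

Now fix any $L$ with $p_L>0$. On $\{T_n\leq t\}$, the set $\mathcal J=\{i\leq n\colon T_i+\ell_i>t+L\}$ has at most $\kappa$ elements, and $\ell_i>L$ for $i\in\mathcal J$. Given a deterministic set $J$ with $|J|\leq\kappa$, replace $\ell_i$, $i\in J$, by independent copies. Suppose that $T_n\leq t$, that $\mathcal J=J$, and that all the copies are at most $L$. Then no admission time increases, so the new system has $Y_n\leq t+L$. Therefore $p_L^\kappa\,\P(T_n\leq t,\mathcal J=J)\leq\P(Y_n\leq t+L)$. Summing over $J$ and using \eqref{makespan},
\[
\e^{\beta n}\,\P(S(t)\geq n)\leq p_L^{-\kappa}(n+1)^\kappa\e^{(t+L)\Lambda^\circ(\beta)}.
\]
We sum this over $n\leq Ct$, where $C=\lambda\e^{\beta+1}$. The rest of $Z(t)$ is at most $\e^{-Ct}\E[\e^{(\beta+1)A(t)}]\leq1$. Since $\Lambda^\circ(\beta)\geq0$, the claim follows.
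\end{proof}

\subsection{Proof of Theorem~\ref{thm-LDP}}\label{sec-proofLDP}

Put $\mu_t(\cdot)=\P(\frac1t(A(t),S(t))\in\cdot\,,\Ecal_t)$, and let $B_r(y)$ denote an open ball in $\R^2$. Fix $t_0>0$. Concatenating intervals of length $t_0$, and forbidding attempts in the remaining time, gives
\[
\mu_t(B_{2r}(y))\geq\e^{-\lambda t_0}\mu_{t_0}(B_r(y))^{\lfloor t/t_0\rfloor}\qquad\text{for all large }t.
\]
Hence the upper and lower limits of $\frac1t\log\mu_t(B_r(y))$ converge to the same value $-I^\circ(y)$ as $r\downarrow0$. We have $\P(\Ecal_t)=\e^{o(t)}$ because $\Lambda^\circ(0)=0$. By \cite[Theorem 4.1.11]{DZ10}, the normalised measures $\mu_t/\P(\Ecal_t)$ satisfy a weak LDP with rate function $I^\circ$. They are exponentially tight since $S(t)\leq A(t)$, so the LDP is full and $I^\circ$ is good. It is convex, since
\[
\mu_{2t}\big(B_r(\tfrac{y+y'}2)\big)\geq\mu_t(B_r(y))\,\mu_t(B_r(y')).
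\]

A good convex rate function is the Legendre transform of the limiting cumulant generating function if the latter is finite everywhere \cite[Theorem 4.5.10]{DZ10}. Weighting with $\e^{\zeta A(t)-\lambda(\e^\zeta-1)t}$ changes the rate of attempts to $\lambda\e^\zeta$. By Lemma~\ref{lem-empty}, both $\E[\e^{\zeta A(t)+\beta S(t)};\Ecal_t]$ and $\E[\e^{\zeta A(t)+\beta S(t)}]$ therefore have the exponential rate $\lambda(\e^\zeta-1)+\Lambda^{(\lambda\e^\zeta)}(\beta)$.

The first of these two facts gives $I^\circ=I$. The lower bound follows because the law of $\frac1t(A(t),S(t))$ dominates $\mu_t$. The second fact gives the upper bound by \cite[Theorem 2.3.6(a)]{DZ10}, which needs no differentiability. By contraction, $\frac1tS(t)$ satisfies an LDP with a good convex rate function, which must be the Legendre transform of $\Lambda$.\qed

\section{Markov approach}\label{sec-Markov}

We now prove Theorem~\ref{thm-shape}. As in \cite{KS22}, we use a Markov chain that makes one step per admission. Uniform ergodicity is not available, since one long message may outlast any number of steps. We replace it by a comparison with systems that have fewer channels.

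\subsection{Cycles}

Let $\tau\in(0,\infty]$ be the first time after $T_1$ at which the system is empty. Put $N=S(\tau)$ and
\[
\phi(\beta,\theta)=\E\big[\e^{\beta N+\theta\tau};\tau<\infty\big].
\]
The initial idle period makes $\phi$ infinite for $\theta\geq\lambda$. For $\theta<\lambda$, decomposing into cycles gives
\[
\int_0^\infty\e^{\theta t}Z^\circ(t)\,\d t=\frac1{\lambda-\theta}\sum_{k\geq0}\phi(\beta,\theta)^k,
\]
and the integral diverges for $\theta\geq\lambda$. The function $\phi(\beta,\cdot)$ is left-continuous, and strictly increasing where finite. With Lemma~\ref{lem-empty}, this gives the first equivalence in
\begin{equation}\label{equiv}
\phi(\beta,\theta)\leq1\quad\Longleftrightarrow\quad\theta+\Lambda(\beta)\leq0\quad\Longleftrightarrow\quad\beta+\psi(\theta)\leq0.
\end{equation}
The second one defines $\psi\colon\R\to(-\infty,\infty]$. This function is convex, nondecreasing and left-continuous. For one channel, $N=1$ and $\tau=\xi_1$, so
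\begin{equation}\label{psione}
\psi_1(\theta)=\log\frac{\lambda M(\theta)}{\lambda-\theta},\qquad\theta<\lambda.
\end{equation}

\subsection{Comparing different numbers of channels}

The next lemma is the reason why blocking only some of the channels creates no further transition.

\begin{lemma}[Log-convexity]\label{lem-logconvex}
For $\beta\leq0$ and $t>0$, the sequence $Z_m=\E[\e^{\beta S_m(t)}]$, $m\geq0$, with $Z_0=1$, is log-convex. Hence $\Lambda_m(\beta)/m$ is nondecreasing in $m$ for $\beta\leq0$. For $\beta\geq0$, $\Lambda_m(\beta)$ is nondecreasing in $m$.
\end{lemma}

\begin{proof}
Number the channels $1,2,\dots$, give each its own independent sequence of transmission times, and let every attempt take the idle channel with the smallest number. The first $m$ channels form the $m$-channel system. Thus $S_m(t)\leq S_{m+1}(t)$, which proves the last assertion.

Let $\beta\leq0$. For a finite set $O\subset[0,t]$, let $n(O)$ be the number of messages that a single channel admits from attempts at the times in $O$, and put $f(O)=\E[\e^{\beta n(O)}]$. For a fixed sequence of transmission times, enlarging $O$ can only advance the $k$-th admission, by induction on $k$. So $f$ is nonincreasing in $O$.

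Let $O_m$ be the set of attempts in $[0,t]$ that find the first $m$ channels busy. These are the attempts offered to channel $m+1$, and $O_m\subset O_{m-1}$. Hence, by the Cauchy--Schwarz inequality in the last step,
\begin{align*}
Z_{m+1}=\E\big[\e^{\beta S_m(t)}f(O_m)\big]&\geq\E\big[\e^{\beta S_m(t)}f(O_{m-1})\big]\\
&=\E\big[\e^{\beta S_{m-1}(t)}f(O_{m-1})^2\big]\geq\frac{Z_m^2}{Z_{m-1}}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Comparison]\label{lem-compare}
Let $\eta>0$ and $\nu\geq0$, and put $\theta_m=m\eta-\nu$. Then
\[
\psi_m(\theta_m)\leq\psi_\kappa(\theta_\kappa),\qquad1\leq m<\kappa.
\]
The inequality is strict if $\nu>0$ and the right-hand side is finite.
\end{lemma}

\begin{proof}
We may assume that $\beta=-\psi_\kappa(\theta_\kappa)$ is finite. Then $\Lambda_\kappa(\beta)\leq-\theta_\kappa$, and Lemma~\ref{lem-logconvex} gives
\[
\theta_m+\Lambda_m(\beta)\leq
\begin{cases}
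\theta_m-\frac m\kappa\theta_\kappa=-\nu(1-\frac m\kappa)&\text{if }\beta\leq0,\\
\theta_m-\theta_\kappa<0&\text{if }\beta>0.
\end{cases}
\]
Now apply \eqref{equiv}. If $\nu>0$, the left-hand side is negative, and it remains so for slightly larger $\beta$.
\end{proof}

\subsection{The weighted Markov chain}\label{sec-kernel}

Fix $\eta>0$ and $\nu\geq0$ such that
\begin{equation}\label{param}
M(\eta)<\infty\qquad\text{and}\qquad\theta:=\kappa\eta-\nu<\lambda.
\end{equation}
The vectors $X_n=V_n-V_{n,1}$ form a Markov chain on $\Xcal=\{x\colon0=x_1\leq\dots\leq x_\kappa\}$. We write $\E_x$ when $V_0=x$, and $|x|=\sum_ix_i$. By \eqref{rec},
\begin{equation}\label{Ddef}
|V_n|-|V_{n-1}|=\xi_n+D_n,\qquad\text{where }D_n=\sum_{i=2}^\kappa(\eps_n-X_{n-1,i})_+\leq(\kappa-1)\eps_n.
\end{equation}
Give the $n$-th step the weight
\[
w_n=\exp\big\{\eta(\xi_n+D_n)-\nu(V_{n,1}-V_{n-1,1})\big\}\leq\overline w_n:=\e^{\eta\ell_n+\theta\eps_n},
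\]
where we used $V_{n,1}-V_{n-1,1}\geq\eps_n$. By \eqref{param}, the kernel $Kf(x)=\E_x[w_1f(X_1)]$ is a bounded operator for the supremum norm. Norms and spectral radii $r(\cdot)$ refer to this norm. We have $K^n1(x)=\E_x[\exp\{\eta(|V_n|-|x|)-\nu V_{n,1}\}]$, so \eqref{mono} gives
\begin{equation}\label{Harnack}
K^n1(x)\leq\e^{\kappa\eta x_\kappa}K^n1(0).
\end{equation}

Call step $n$ \emph{fresh} if $\eps_n>X_{n-1,\kappa}$, that is, if the $n$-th admitted message finds the system empty. Let $Q$ be the part of $K$ that comes from steps that are not fresh, and let $\mu=K(0,\cdot)$. Since $\eps_1$ is memoryless,
\begin{equation}\label{split}
K(x,\cdot)=Q(x,\cdot)+c(x)\mu,\qquad c(x)=\e^{-(\lambda-\theta)x_\kappa-\eta|x|}\leq1.
\end{equation}
The event $\{N=n,\tau<\infty\}$ means that step $n+1$ is the first fresh step after step $1$, and then $\tau=V_{n,\kappa}$. Moreover, $w_1\cdots w_n\,c(X_n)=\e^{\theta V_{n,\kappa}}\e^{-\lambda X_{n,\kappa}}$ when $V_0=0$. With $q=\e^\beta$, this gives the first identity in
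\begin{equation}\label{genfun}
\phi(\beta,\theta)=\sum_{n\geq1}q^n\mu Q^{n-1}c,\qquad
\sum_{n\geq1}q^nK^n1(0)=\Big(\sum_{k\geq0}\phi(\beta,\theta)^k\Big)\sum_{n\geq1}q^n\mu Q^{n-1}1.
\end{equation}
The second one follows by decomposing at the fresh steps.

For $m\leq\kappa$, let $K_m$ be the kernel for $m$ channels with the same $\eta$ and $\nu$, and put $R_m=\limsup_{n\to\infty}(K_m^n1(0))^{1/n}\leq\E[\overline w_1]$.

\begin{prop}[Spectral gap]\label{prop-gap}
Assume \eqref{param}. Then $R_\kappa=\e^{\psi_\kappa(\theta)}$. If in addition $\psi_m(m\eta-\nu)<\psi_\kappa(\theta)$ for all $1\leq m<\kappa$, then $r(Q)<\e^{\psi_\kappa(\theta)}$.
\end{prop}

\begin{proof}
For $\kappa=1$ we have $Q=0$, and the claim is \eqref{psione}. Let $\kappa\geq2$ and $R=R_\kappa$. By \eqref{genfun}, $\phi(\beta,\theta)<1$ whenever $\e^\beta<1/R$, so $R\geq\e^{\psi_\kappa(\theta)}$. In Steps 1 and 2 we show that
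\begin{equation}\label{gap}
R>\max_{m<\kappa}R_m\quad\Longrightarrow\quad r(Q)<R.
\end{equation}
Assume the left-hand side, and put $\widetilde K=K/R$ and $\widetilde Q=Q/R$.

\medskip
\textbf{Step 1: Contraction outside a bounded set.}
Put $L_0=0$. Given $L_i$, choose first $n_i\in\N$ and then $L_{i+1}>L_i$ such that
\[
\e^{\kappa\eta L_i}\max_{m<\kappa}K_m^{n_i}1(0)\leq\tfrac14R^{n_i},\qquad
\E\Big[\prod_{k\leq n_i}\overline w_k;\ L_i+\sum_{k\leq n_i}\xi_k>L_{i+1}\Big]\leq\tfrac14R^{n_i}.
\]
Let $B=\{x\in\Xcal\colon x_\kappa\leq L_\kappa\}$ and $x\notin B$. One of the intervals $(L_i,L_{i+1}]$, $0\leq i<\kappa$, contains no coordinate of $x$. The number $m$ of coordinates in $[0,L_i]$ satisfies $1\leq m<\kappa$.

Suppose that $L_i+\sum_{k\leq n_i}\xi_k\leq L_{i+1}$. By \eqref{maxstep} for $m$ channels, the upper $\kappa-m$ coordinates of $V$ do not move during the first $n_i$ steps. The lower ones evolve as in the $m$-channel system, with the same weights. Using \eqref{Harnack} for that system, we get $\widetilde K^{n_i}1(x)\leq\frac14+\frac14$.

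Consequently, each partial sum $u_J$ of the series
\[
u=\sum_{n\geq0}(\1_{B^{\rm c}}\widetilde K)^n1
\]
satisfies $\sup u_J\leq\sum_{n<n_*}\|\widetilde K\|^n+\frac12\sup u_J$, where $n_*=\max_{i<\kappa}n_i$. Thus $C_1=\sup u$ is finite.

\medskip
\textbf{Step 2: Proof of \eqref{gap}.}
For $q<1/R$, put $H=\sum_{n\geq0}q^nK^n1$. Then $1\leq H(0)<\infty$. Decomposing at the first visit to $B$ and using \eqref{Harnack},
\[
H\leq C_1\big(1+\sup_BH\big)\leq C_2H(0),
\]
where $C_2$ does not depend on $q$. By \eqref{split}, and since $q\mu H=H(0)-1$ and $c\leq1$,
\[
H=1+qQH+(H(0)-1)c\geq qQH+H(0)c.
\]
Iterating this and letting $q\uparrow1/R$ gives $\sum_{n\geq0}\widetilde Q^nc\leq C_2$. As $\inf_Bc>0$, the function $\sum_{n\geq0}\widetilde Q^n\1_B$ is bounded. Decomposing at the last visit to $B$, we find
\[
U:=\sum_{n\geq0}\widetilde Q^n1\leq u+\sum_{n\geq0}\widetilde Q^n\big(\1_B\widetilde Qu\big)\leq C_3<\infty.
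\]
Hence $1\leq U\leq C_3$ and $\widetilde QU=U-1\leq(1-1/C_3)U$. This implies $r(\widetilde Q)<1$.

\medskip
\textbf{Step 3: Induction on $\kappa$.}
Assume that $R_m=\e^{\psi_m(m\eta-\nu)}$ for $m<\kappa$. If $R\leq\max_{m<\kappa}R_m$, then $R\leq\e^{\psi_\kappa(\theta)}$ by Lemma~\ref{lem-compare}. Otherwise $r(Q)<R$ by \eqref{gap}. For $1/R<q<1/r(Q)$, the second identity in \eqref{genfun} then has an infinite left-hand side and a finite last factor. So $\phi(\log q,\theta)\geq1$ for all these $q$, and again $R\leq\e^{\psi_\kappa(\theta)}$. This proves the first assertion, and the second one is now \eqref{gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-shape}}

Let $\theta<\theta_*$. Choose $\eta$ with $\max\{0,\theta/\kappa\}<\eta<\gamma$, and put $\nu=\kappa\eta-\theta>0$. By Proposition~\ref{prop-gap} and Lemma~\ref{lem-compare}, $\psi(\theta)$ is finite and $r(Q)<\e^{\psi(\theta)}$. By \eqref{genfun}, $\phi(\beta,\theta)<\infty$ for some $\beta>-\psi(\theta)$.

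The set $\{\phi<\infty\}$ is convex and closed under decreasing either coordinate. It also contains $(-\psi(\theta'),\theta')$ for $\theta<\theta'<\theta_*$. Hence $(-\psi(\theta),\theta)$ lies in its interior, where $\phi$ is analytic, and $\phi(-\psi(\theta),\theta)=1$. By the implicit function theorem, $\psi$ is analytic on $(-\infty,\theta_*)$. Let $\E^*$ be the expectation under the law with density $\e^{-\psi(\theta)N+\theta\tau}\1_{\{\tau<\infty\}}$. Differentiation gives
\[
\psi'(\theta)=\frac{\E^*[\tau]}{\E^*[N]}>0,\qquad
\psi''(\theta)=\frac{\E^*[(\tau-\psi'(\theta)N)^2]}{\E^*[N]}>0.
\]
The last inequality holds because $\tau$ has a density and $N$ is an integer.

Next we show that $\psi(\theta)=\infty$ for $\theta>\theta_*$. This is clear for $\theta\geq\lambda$, so let $\theta>\kappa\gamma$. For $k\in\N$, suppose that there are at least $\kappa$ attempts in $[0,1]$ and none in $(k,k+2]$, and that $\ell_1,\dots,\ell_\kappa\in(k,k+1]$. This event shows that
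\begin{equation}\label{blackout}
\P(N=\kappa,\ k<\tau\leq k+2)\geq c_0\,G((k,k+1])^\kappa,
\end{equation}
with $c_0>0$ independent of $k$. The sequence $\e^{\theta k/\kappa}G((k,k+1])$ is unbounded, since $\theta/\kappa>\gamma$. So $\phi(\beta,\theta)=\infty$ for all $\beta$.

Put $\beta_c=-\psi(\theta_*)$. Since $\psi$ is left-continuous and $\Lambda$ is finite, $\psi$ maps $(-\infty,\theta_*)$ onto $(-\infty,-\beta_c)$. By \eqref{equiv}, $\Lambda(\beta)=-\theta_*$ for $\beta\leq\beta_c$, and $\psi(-\Lambda(\beta))=-\beta$ for $\beta>\beta_c$. In the latter range, $\Lambda$ is therefore analytic with $\Lambda'=1/\psi'$ and $\Lambda''=\psi''/(\psi')^3$. As $\Lambda(0)=0>-\theta_*$, we have $\beta_c<0$. This proves (i), and also
\begin{equation}\label{sc}
s_c=1/\psi'(\theta_*-).
\end{equation}
Part (iii) follows by taking the Legendre transform.

If $\lambda\leq\kappa\gamma$, then $\psi(\theta_*)=\psi(\lambda)=\infty$. Let $\kappa\gamma<\lambda$. Lemma~\ref{lem-compare} with $\nu=0$ gives $\psi(\kappa\gamma)\geq\psi_1(\gamma)$, which is infinite if $M(\gamma)=\infty$. If $M(\gamma)<\infty$, then Proposition~\ref{prop-gap} with $\eta=\gamma$ and $\nu=0$ gives $\e^{\psi(\kappa\gamma)}\leq\E[\overline w_1]=\lambda M(\gamma)/(\lambda-\kappa\gamma)$. With \eqref{psione}, this proves (ii).\qed

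\begin{remark}[Unit transmission times]\label{rem-KS}
Let $G=\delta_1$. Then $|V_{n,i}-T_n|\leq1$, so $\psi(\theta)$ is the growth rate of $\E[\e^{\theta T_n}]$ by Proposition~\ref{prop-gap}. Changing the rate of attempts, $\E[\e^{\zeta A(T_n)+bT_n}]$ has the growth rate $\psi^{(\lambda\e^\zeta)}(b+\lambda\e^\zeta-\lambda)$ for $b<\lambda$. Its Legendre transform in $(\zeta,b)$ is the function $J_{\rm CSMA}$ of \cite[Section 4]{KS22}, and \eqref{equiv} gives $I(a,s)=sJ_{\rm CSMA}(a/s,1/s)$ for $s>0$. This is the rate function used in the proofs there. The formula displayed in \cite[Theorem 1.6]{KS22} agrees with it once the entropy term is multiplied by $s$.\hfill$\Diamond$
\end{remark}

\section{The order of the transition}\label{sec-order}

In this section we prove Theorem~\ref{thm-half}. We assume \eqref{tail} and $\lambda>\kappa\gamma$, and we use Section~\ref{sec-kernel} with $\nu=0$. The numbers
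\[
b_m=\psi_m(m\gamma),\qquad1\leq m\leq\kappa,
\]
are finite, and nondecreasing in $m$ by Lemma~\ref{lem-compare}. The critical point for $m$ channels is $-b_m$.

Let $\widehat\P$ be the law under which each pair $(\eps_n,\ell_n)$ is tilted by $\e^{\gamma\xi_n-b_1}$. It describes CSMA with attempts of rate $\lambda-\gamma$ and transmission times of density $g/M(\gamma)$.

\subsection{A shifted critical point forces an affine piece}

The idea is that a cycle can end only if all channels finish at nearly the same time. For $\kappa\geq2$, this makes long messages less likely by an extra power of their length.

\begin{lemma}\label{lem-shift}
If $b_\kappa>b_1$, then $s_c>0$.
\end{lemma}

\begin{proof}
By \eqref{sc}, we have to show that $\psi_\kappa'(\kappa\gamma-)<\infty$.

\medskip
\textbf{Step 1: Reduction to the mean cycle length.}
Let $m\geq2$ be minimal with $b_m=b_\kappa$. By Lemma~\ref{lem-compare}, $\psi_\kappa(\kappa\eta)\geq\psi_m(m\eta)$ for $0<\eta\leq\gamma$, with equality at $\eta=\gamma$. Hence $\kappa\psi_\kappa'(\kappa\gamma-)\leq m\psi_m'(m\gamma-)$. Replacing $\kappa$ by $m$, we may assume that $b_\kappa>b_{\kappa-1}$.

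Take $\eta=\gamma$ and $q=\e^{-b_\kappa}$. Proposition~\ref{prop-gap} gives $r(qQ)<1$. Thus $\phi(\cdot,\kappa\gamma)$ is finite beyond $-b_\kappa$, and $\phi(-b_\kappa,\kappa\gamma)=1$. Let $\E^*$ refer to the law with density $q^N\e^{\kappa\gamma\tau}\1_{\{\tau<\infty\}}$. For $\theta<\kappa\gamma$,
\[
1\geq\phi(-\psi(\theta),\theta)=\E^*\big[\e^{(b_\kappa-\psi(\theta))N-(\kappa\gamma-\theta)\tau}\big].
\]
Since $N\geq1$, Jensen's inequality gives $b_\kappa-\psi(\theta)\leq(\kappa\gamma-\theta)\E^*[\tau]$. It remains to prove that $\E^*[\tau]<\infty$.

\medskip
\textbf{Step 2: The weight of finishing a cycle.}
Let $h=\sum_{n\geq0}q^nQ^nc$, and put $\rho(x)=1/(L+x_\kappa)$ for $L\geq1$. We show that $h\leq C\rho$ for a suitable $L$. Here and below, $C$ denotes a finite constant that may change.

The measure $\E[\overline w_1;\xi_1\in\cdot\,]$ has a density $\overline g$, which is the convolution of $g$ with $y\mapsto\lambda\e^{-(\lambda-\kappa\gamma)y}$. Hence $\overline g(y)\leq C(1+y)^{-1-\alpha}$. H\"older's inequality with an exponent $p>\max\{1,1/\alpha\}$ gives
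\begin{equation}\label{delta}
\delta_L:=\sup_{z\geq0}\int_0^\infty\frac{y\,\overline g(y)}{L+|z-y|}\,\d y\leq CL^{-1/p},
\end{equation}
with $C$ independent of $L$.

After a step from $x$ that is not fresh, both $\xi_1$ and $x_\kappa$ are coordinates of $V_1$, because $\kappa\geq2$. Therefore $X_{1,\kappa}\geq|x_\kappa-\xi_1|$, and
\begin{equation}\label{rho}
\rho(X_1)\leq\frac1{L+|x_\kappa-\xi_1|}\leq\rho(x)\Big(1+\frac{\xi_1}{L+|x_\kappa-\xi_1|}\Big).
\end{equation}
It follows that $Q(\rho f)\leq\rho\,(Q+Q')f$ for $f\geq0$, where $Q'$ is a nonnegative kernel with $\|Q'\|\leq\delta_L$. Some power of $qQ$ has norm less than one. By \eqref{delta}, we can fix $L$ so large that the same power of $q(Q+Q')$ does too. Then $\sum_{n\geq0}q^nQ^n\rho\leq C\rho$. Since $c\leq C\rho$ by \eqref{split}, we obtain $h\leq C\rho$.

\medskip
\textbf{Step 3: Conclusion.}
By \eqref{maxstep}, $\tau\leq\sum_{n\leq N}\xi_n$. The first step starts from $0$ and has $X_{1,\kappa}=\ell_1$, so
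\[
\E^*[\xi_1]=q\,\E_0[\xi_1w_1h(X_1)]\leq C\,\E[\overline w_1(\eps_1+1)]<\infty.
\]
For $n\geq2$, the Markov property, \eqref{rho} and \eqref{delta} give
\[
\E^*[\xi_n;N\geq n]\leq q^n(\mu Q^{n-2}1)\sup_x\E_x\big[\xi_1w_1h(X_1);\eps_1\leq x_\kappa\big]\leq C\delta_L\,q^n\mu Q^{n-2}1.
\]
This is summable in $n$ because $r(qQ)<1$.
\end{proof}

\subsection{The case $\alpha\geq\frac12$}

\begin{lemma}\label{lem-rec}
If $\kappa\geq2$ and $\alpha\geq\frac12$, then $b_2>b_1$.
\end{lemma}

\begin{proof}
Consider two channels and $\eta=\gamma$. Then $D_1=\eps_1$, and $D_n=0$ if step $n$ is not fresh. Moreover, $c(x)=\e^{-(\lambda-\gamma)x_2}$ is the $\widehat\P$-probability of a fresh step from $x$. Since $\{\tau<\infty\}$ is independent of $\eps_1$, \eqref{genfun} gives
\[
\phi_2(-b_1,2\gamma)=\widehat\E\big[\e^{\gamma\eps_1};\tau<\infty\big]=\frac{\lambda-\gamma}{\lambda-2\gamma}\,\widehat\P(\tau<\infty).
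\]
By \eqref{equiv}, it suffices to prove that $\widehat\P(\tau<\infty)=1$.

Between $T_1$ and $\tau$, at most one channel is idle. During this period the system therefore evolves like two independent single-channel systems, each with attempts of rate $\lambda-\gamma$. So $\widehat\P(\tau<\infty)$ is also the probability that this independent pair returns to the state in which both are idle. Let $\pi(t)$ be the $\widehat\P$-probability that a single-channel system is idle at time $t$. If $\widehat\P(\tau<\infty)<1$, then the pair spends a finite expected time in that state, which means $\int_0^\infty\pi(t)^2\,\d t<\infty$. The Cauchy--Schwarz inequality then yields
\[
\widehat\E[S_1(t)]=(\lambda-\gamma)\int_0^t\pi(y)\,\d y=o(\sqrt t).
\]
On the other hand, the first $n$ with $\xi_1+\dots+\xi_n>t$ is at most $S_1(t)+1$. Wald's identity gives $t\leq\widehat\E[S_1(t)+1]\,\widehat\E[\xi_1\wedge t]$. Since $\alpha\geq\frac12$, we have $\widehat\E[\xi_1\wedge t]\leq C\sqrt t$. This is a contradiction.
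\end{proof}

\subsection{The case $\alpha<\frac12$}

By \eqref{Ddef}, the channels interact only through the variables $D_n$. We show that their total contribution is bounded if $\lambda$ is large.

\begin{lemma}\label{lem-trans}
If $\kappa\geq2$ and $\alpha<\frac12$, then $\widehat\E[\exp\{2\gamma\sum_{n\geq1}D_n\}]<\infty$ for all sufficiently large $\lambda$.
\end{lemma}

\begin{proof}
Let $\chi$ and $\chi_0$ be the characteristic functions of $\xi_1$ and $\ell_1$ under $\widehat\P$. Then $|\chi|\leq|\chi_0|$, and $\chi_0$ does not depend on $\lambda$. By \eqref{tail}, the density of $\ell_1-\ell_2$ at $y$ is at least a positive multiple of $y^{-1-\alpha}$ for large $y$. Hence, for some $c_1>0$,
\[
1-|\chi_0(\omega)|\geq\tfrac12\widehat\E\big[1-\cos(\omega(\ell_1-\ell_2))\big]\geq c_1\min\{|\omega|^\alpha,1\},\qquad\omega\in\R.
\]
Let $(W_m)$ and $(W'_n)$ be independent random walks started at $0$, with steps distributed as $\xi_1$ under $\widehat\P$. Define the even function
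\[
f(y)=\sum_{m,n\geq0}\widehat\E\big[\e^{-|y+W'_n-W_m|}\big],\qquad y\in\R.
\]
Insert a factor $z^{m+n}$, apply Fourier inversion to $\e^{-|\cdot|}$, and let $z\uparrow1$. Since $2\alpha<1$, this gives
\[
f(y)\leq C_0:=\frac1\pi\int_\R\frac{\d\omega}{(1+\omega^2)(1-|\chi_0(\omega)|)^2}<\infty.
\]
The function $f$ is $C_0$-Lipschitz, because $f(y')\leq\e^{|y'-y|}f(y)$. Removing the terms with $m=0$ shows that
\begin{equation}\label{super}
\widehat\E[f(y-\xi_1)]\leq f(y)-\e^{-|y|}.
\end{equation}

Put $F(v)=1+\sum_{i<j}f(v_j-v_i)$ for $v\in\R^\kappa$, and $C_1=1+\kappa^2C_0$. This constant does not depend on $\lambda$. The function $F$ is invariant under permutations and under adding a constant to all coordinates. It satisfies $1\leq F\leq C_1$ and is $C_1$-Lipschitz for the $\ell^1$-norm. Starting from $x\in\Xcal$, the vector $V_1$, before sorting, has $\ell^1$-distance $D_1$ from $(\xi_1,x_2,\dots,x_\kappa)$. Hence \eqref{super} gives
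\[
\widehat\E_x\big[\e^{2\gamma D_1}F(X_1)\big]\leq F(x)-\e^{-x_2}+C_1\widehat\E_x\big[D_1+\e^{2\gamma D_1}-1\big].
\]
Since $D_1\leq\kappa(\eps_1-x_2)_+$ and $\eps_1$ is memoryless, the last term is at most
\[
C_1\e^{-(\lambda-\gamma)x_2}\,\widehat\E\big[\kappa\eps_1+\e^{2\gamma\kappa\eps_1}-1\big].
\]
For large $\lambda$, this is at most $\e^{-x_2}$ for all $x$. Then $\exp\{2\gamma\sum_{k\leq n}D_k\}F(X_n)$ is a supermartingale, and the expectation in the lemma is at most $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-half}}

By \eqref{psione}, $\psi_1'(\gamma-)$ is finite if and only if $\int xg(x)\,\d x<\infty$, that is, $\alpha>1$. With \eqref{sc}, this is (i). Part (ii) follows from Lemmas~\ref{lem-rec} and~\ref{lem-shift}, since $b_\kappa\geq b_2>b_1$.

Let $\kappa\geq2$ and $\alpha<\frac12$. Keeping only the cycles with $N=1$ in $\phi(-b_\kappa,\kappa\gamma)\leq1$, we get
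\[
\e^{b_\kappa}\geq\frac\lambda{\lambda-\kappa\gamma}\,M(\kappa\gamma-\lambda).
\]
So $b_\kappa\to\infty$ as $\lambda\downarrow\kappa\gamma$, while $b_1$ stays bounded. Lemma~\ref{lem-shift} gives $s_c>0$ for $\lambda$ close to $\kappa\gamma$.

Finally, let $\lambda$ be as large as Lemma~\ref{lem-trans} requires, and take $0<\eta<\gamma$. By the Cauchy--Schwarz inequality,
\[
K^n1(0)=\e^{nb_1}\widehat\E\Big[\exp\Big\{-(\gamma-\eta)\sum_{k\leq n}\xi_k+\eta\sum_{k\leq n}D_k\Big\}\Big]
\leq C\e^{nb_1}\widehat\E\big[\e^{-2(\gamma-\eta)\xi_1}\big]^{n/2}.
\]
The last expectation equals $\e^{\psi_1(2\eta-\gamma)-b_1}$. Proposition~\ref{prop-gap} therefore gives $\psi_\kappa(\kappa\eta)\leq\frac12(b_1+\psi_1(2\eta-\gamma))$. Since $b_\kappa\geq b_1=\psi_1(\gamma)$,
\[
\frac{\psi_\kappa(\kappa\gamma)-\psi_\kappa(\kappa\eta)}{\gamma-\eta}\geq\frac{\psi_1(\gamma)-\psi_1(2\eta-\gamma)}{2(\gamma-\eta)}\longrightarrow\psi_1'(\gamma-)=\infty\qquad\text{as }\eta\uparrow\gamma.
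\]
By \eqref{sc}, $s_c=0$. This proves (iii).\qed

\end{document}
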